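\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PJ}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A short convergence proof for the extragradient method with feasible inexact projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the two extragradient methods with feasible inexact projections that D\'iaz Mill\'an, Ferreira and Ugon proposed for pseudo-monotone variational inequalities, and we give short, self-contained proofs of both of their convergence theorems. All the estimates on the projections come from one three-point inequality, which is the definition of the inexact projection rewritten. For the method with constant step size, the proof covers every step size below $1/L$, where $L$ is the Lipschitz constant, as in the exact method. For the method with line search, the proof needs no distinction between vanishing and nonvanishing step sizes, and it covers every tolerance bound below $1-1/\sqrt2$, whatever the line search parameters. Both ranges strictly contain the original ones.
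\end{abstract}

\noindent\textbf{Keywords:} variational inequality, extragradient method, feasible inexact projection, Armijo line search.

\noindent\textbf{MSC Classification:} 65K15, 90C33.

\section{Introduction}

Given a nonempty closed convex set $\CC\subset\R^n$ and an operator $F:\R^n\to\R^n$, the variational inequality problem VIP($F,\CC$) asks for a point $x^*\in\CC$ with
\begin{equation}\label{eq:vip}
\ip{F(x^*)}{x-x^*}\ge0,\qquad\forall x\in\CC.
\end{equation}
Its set of solutions is written $\CC^*$. A general reference for the problem is \cite{FP}.

Korpelevich's extragradient method \cite{Kor} solves \eqref{eq:vip} for monotone Lipschitz operators at the cost of two projections onto $\CC$ per iteration. The variant of Iusem and Svaiter \cite{IS} uses a line search in place of the Lipschitz constant and needs no additional projection onto $\CC$.

Since projections can be expensive, D\'iaz Mill\'an, Ferreira and Ugon \cite{DFU} replaced them in both methods by feasible approximations whose relative error is bounded by a constant $\bar\gamma$. Their main results are two convergence theorems for operators that are pseudo-monotone with respect to $\CC^*$. The first \cite[Theorem~9]{DFU} treats an $L$-Lipschitz operator and a constant step size $\alpha$. The second \cite[Theorem~14]{DFU} treats a continuous operator and a line search with parameter $\rho$. The proofs in \cite{DFU}, which are the only ones we know, are prepared by twelve auxiliary results. They involve exact projections, projections onto half-spaces, an inexact form of firm nonexpansiveness and quasi-Fej\'er convergence. For the line search, six sequences are made to converge along a common subsequence, and two separate arguments follow, according to whether the limiting step size is zero.

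Our aim is to prove both theorems more simply, from three short auxiliary results. The simplification comes from three choices.
\begin{enumerate}
\item The inexact projection is never compared with an exact one. Its definition is a three-point inequality, and each descent estimate follows from it in a few lines.
\item With a constant step size, the errors of both projections go into one summable remainder. In \cite{DFU} one of them is paid for out of the descent term, which restricts $\alpha$.
\item With a line search, we ask only whether the residual $\|x^k-y^k\|$ of the first projection can stay away from zero. If it did, the estimate that makes each search finite would bound all the searches at once, and the squared distance to a solution would drop by a fixed amount at every iteration. No limit of step sizes or tolerances is taken, and there are no cases.
\end{enumerate}
The shorter proofs also need less of the parameters:
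\begin{center}
\begin{tabular}{lll}
\hline
Method & In \cite{DFU} & Here\\
\hline
Constant step & $\bar\gamma<1/2$, \ $\alpha L<\sqrt{1-2\bar\gamma}$ & $\bar\gamma<1$, \ $\alpha L<1$\\
Line search & $\bar\gamma<\min\{1-\rho,\,2-\sqrt3\}$ & $\bar\gamma<1-1/\sqrt2$\\
\hline
\end{tabular}
\end{center}

The tools are classical. Adding two three-point inequalities is Nemirovski's way of analysing the extragradient step \cite{Nem}. It was used by Dang and Lan \cite[Lemma~4.2]{DL} under the present monotonicity assumption, and by He and Harchaoui \cite{HH} with absolute errors. We treat the update of the line search method as a subgradient step of Polyak's type \cite{Pol}; such steps were studied with feasible inexact projections by Aguiar, Ferreira and Prudente \cite{AFP}. Bounding Armijo steps by uniform continuity is familiar from smooth minimization \cite[Chapter~14]{OR}. None of the results of these works is assumed below.

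Section~\ref{sec:prel} fixes the notation and the assumptions. Section~\ref{sec:proj} contains the two lemmas common to both methods, which are then analysed in Sections~\ref{sec:const} and~\ref{sec:ls}. Section~\ref{sec:ex} gives two examples on the parameter ranges, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

We write $\N=\{1,2,\dots\}$ and use the Euclidean inner product and norm. Throughout the paper, $F$ is continuous on $\CC$ and \emph{pseudo-monotone on $\CC$ with respect to $\CC^*$}. The latter means that $\CC^*\ne\varnothing$ and
\begin{equation}\label{eq:pm}
\ip{F(z)}{z-p}\ge0,\qquad\forall z\in\CC,\quad\forall p\in\CC^*.
\end{equation}
We fix a tolerance bound $\bar\gamma\in[0,1)$ and set
\[
\kappa:=\frac1{1-\bar\gamma}.
\]

\section{Feasible inexact projection}\label{sec:proj}

We recall the notion of projection used in \cite{DFU} and prove all that we need about it.

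\begin{definition}
For $x\in\CC$, $v\in\R^n$ and $\gamma\ge0$, the \emph{feasible inexact projections} of $v$ onto $\CC$, relative to $x$ and with tolerance $\gamma$, are the elements of
\begin{equation}\label{eq:def}
\PJ^\gamma_\CC(x,v):=\big\{w\in\CC:\ \ip{v-w}{p-w}\le\gamma\|x-w\|^2,\ \forall p\in\CC\big\}.
\end{equation}
\end{definition}

This set is nonempty, because the point of $\CC$ nearest to $v$ satisfies the inequality with right-hand side zero.

\begin{lemma}\label{le:proj}
Let $x\in\CC$, $d\in\R^n$, $0\le\gamma\le\bar\gamma$ and $w\in\PJ^\gamma_\CC(x,x-d)$. Then, for every $p\in\CC$:
\begin{enumerate}
\item[(i)] $\|w-p\|^2\le\|x-p\|^2-(1-2\gamma)\|x-w\|^2+2\ip{d}{p-w}$;
\item[(ii)] $\|x-w\|^2\le\kappa\ip{d}{x-w}$, and hence $\|x-w\|\le\kappa\|d\|$;
\item[(iii)] $\|w-p\|^2\le\|x-p\|^2-2\ip{d}{x-p}+\kappa^2\|d\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) is twice the inequality in \eqref{eq:def}, since
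\[
2\ip{x-w}{p-w}=\|x-w\|^2+\|w-p\|^2-\|x-p\|^2.
\]
For $p=x$ it reads $(1-\gamma)\|x-w\|^2\le\ip{d}{x-w}$, which gives (ii). Now put $s:=\|x-w\|$ and $D:=\kappa\|d\|$. Then $\|d\|=(1-\bar\gamma)D$ and $s\le D$, so
\[
2\ip{d}{x-w}+2\gamma s^2-s^2\le2(1-\bar\gamma)Ds+2\bar\gamma Ds-s^2=2Ds-s^2\le D^2.
\]
Writing $p-w=(x-w)-(x-p)$ in (i) and inserting this bound gives (iii).
\end{proof}

\begin{remark}
Item (ii) also appears as \cite[Lemma~5]{DFU}. Item (iii) was known with larger constants in place of $\kappa^2$: namely $1/(1-2\bar\gamma)$ for $\bar\gamma<1/2$, from \cite[Lemma~3]{AFP}, and $(1+\bar\gamma^2)\kappa^2$, from the proof of \cite[Lemma~13]{DFU}.
\end{remark}

The next lemma finishes both convergence proofs. It joins the usual quasi-Fej\'er argument \cite{Com} to the usual passage to the limit in the residual; compare \cite[Lemma~3.5]{DL}.

\begin{lemma}\label{le:conv}
For $k\in\N$, let $x^k\in\CC$ and $y^k\in\PJ^{\gamma_k}_\CC(x^k,x^k-\beta_kF(x^k))$, where $0\le\gamma_k\le\bar\gamma$ and $\beta_k\ge\hat\beta>0$. Suppose that
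\begin{equation}\label{eq:descent}
\|x^{k+1}-p\|^2\le\|x^k-p\|^2-\delta_k+\epsilon_k,\qquad\forall p\in\CC^*,\quad\forall k\in\N,
\end{equation}
with $\delta_k,\epsilon_k\ge0$ and $\sum_k\epsilon_k<\infty$. Then:
\begin{enumerate}
\item[(i)] $(x^k)$ is bounded and $\delta_k\to0$;
\item[(ii)] if $\liminf_k\|x^k-y^k\|=0$, then $(x^k)$ converges to a point of $\CC^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $p\in\CC^*$, the nonnegative numbers $u_k(p):=\|x^k-p\|^2+\sum_{j\ge k}\epsilon_j$ satisfy $u_{k+1}(p)\le u_k(p)-\delta_k$. This proves (i).

For (ii), take a subsequence along which $r_k:=\|x^k-y^k\|\to0$ and $x^k\to\bar x\in\CC$. For every $q\in\CC$, \eqref{eq:def} and the Cauchy--Schwarz inequality give
\[
\ip{F(x^k)}{y^k-q}\le r_k\big(r_k+\|y^k-q\|\big)/\hat\beta.
\]
In the limit, $\ip{F(\bar x)}{\bar x-q}\le0$, so $\bar x\in\CC^*$. Thus $(u_k(\bar x))$ is nonincreasing and tends to zero along the subsequence. Hence the whole sequence $(x^k)$ converges to $\bar x$.
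\end{proof}

\section{Inexact extragradient method with constant step size}\label{sec:const}

The first method is \cite[Algorithm~1]{DFU}, with any $\bar\gamma<1$ now allowed.

\begin{algorithm}[H]
\caption{Constant step size}\label{alg:const}
\begin{algorithmic}[1]
\State Fix $\alpha>0$, a summable sequence $(a_k)$ of nonnegative numbers and $x^1\in\CC$. Put $k=1$.
\State Pick $\gamma_k\in[0,\bar\gamma]$ with $\gamma_k\|F(x^k)\|^2\le a_k$, and then pick
\[
y^k\in\PJ^{\gamma_k}_\CC\big(x^k,x^k-\alpha F(x^k)\big),\qquad
x^{k+1}\in\PJ^{\gamma_k}_\CC\big(x^k,x^k-\alpha F(y^k)\big).
\]
\State Increase $k$ by one and return to Step 2.
\end{algorithmic}
\end{algorithm}

\begin{remark}
As in the proof of \cite[Theorem~9]{DFU}, we study the infinite sequence, so we have left out the two stopping tests listed in \cite{DFU}. The first, $y^k=x^k$, implies $x^k\in\CC^*$ directly by \eqref{eq:def}. The second, $y^k=x^{k+1}$, does not certify a solution. For $\CC=[0,\infty)$, $F\equiv1$, $\alpha=1/2$, $\gamma_1=0$ and $x^1=1$, one has $y^1=x^2=1/2$, whereas $\CC^*=\{0\}$.
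\end{remark}

\subsection{Convergence analysis}

The following result contains \cite[Theorem~9]{DFU}.

\begin{theorem}\label{th:const}
Let $F$ be pseudo-monotone on $\CC$ with respect to $\CC^*$ and Lipschitz continuous on $\CC$ with constant $L>0$. If $\bar\gamma<1$ and $0<\alpha<1/L$, then every sequence $(x^k)$ generated by Algorithm~\ref{alg:const} converges to a point of $\CC^*$.
\end{theorem}

\begin{proof}
Let $p\in\CC^*$, and write $x,y,w$ for $x^k,y^k,x^{k+1}$. Apply Lemma~\ref{le:proj}(i) to $w$ with the test point $p$, and to $y$ with the test point $w$:
\begin{align*}
\|w-p\|^2&\le\|x-p\|^2-(1-2\gamma_k)\|x-w\|^2+2\alpha\ip{F(y)}{p-w},\\
\|y-w\|^2&\le\|x-w\|^2-(1-2\gamma_k)\|x-y\|^2+2\alpha\ip{F(x)}{w-y}.
\end{align*}
By \eqref{eq:pm}, $\ip{F(y)}{p-w}\le\ip{F(y)}{y-w}$. Put $\epsilon_k:=2\gamma_k(\|x-y\|^2+\|x-w\|^2)$. Adding the two inequalities, and then using $2\ip ab-\|b\|^2\le\|a\|^2$, we get
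\begin{align*}
\|w-p\|^2&\le\|x-p\|^2-\|x-y\|^2+2\alpha\ip{F(x)-F(y)}{w-y}-\|w-y\|^2+\epsilon_k\\
&\le\|x-p\|^2-(1-\alpha^2L^2)\|x-y\|^2+\epsilon_k.
\end{align*}
By Lemma~\ref{le:proj}(ii), $\|x-y\|\le\kappa\alpha\|F(x)\|$ and
\[
\|x-w\|\le\kappa\alpha\|F(y)\|\le\kappa\alpha\big(\|F(x)\|+L\|x-y\|\big)\le\kappa\alpha(1+\kappa)\|F(x)\|.
\]
So $\epsilon_k$ is at most a constant times $\gamma_k\|F(x^k)\|^2\le a_k$, and is summable. Lemma~\ref{le:conv} therefore applies with $\beta_k=\alpha$ and $\delta_k=(1-\alpha^2L^2)\|x^k-y^k\|^2$. Its item (i) gives $\|x^k-y^k\|\to0$, and its item (ii) gives the conclusion.
\end{proof}

\section{Inexact extragradient method with line search}\label{sec:ls}

The second method is \cite[Algorithm~2]{DFU}, stated without its restriction on $\bar\gamma$. Lipschitz continuity is no longer assumed, and $\alpha$ now denotes the backtracking factor.

\begin{algorithm}[H]
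\caption{Line search}\label{alg:ls}
\begin{algorithmic}[1]
\State Fix $\sigma,\rho,\alpha\in(0,1)$, numbers $0<\hat\beta\le\beta_k\le\bar\beta$ for $k\in\N$, and $x^1\in\CC$. Put $k=1$.
\State Pick $\gamma_k\in[0,\bar\gamma]$ and $y^k\in\PJ^{\gamma_k}_\CC\big(x^k,x^k-\beta_kF(x^k)\big)$. \textbf{Stop} if $y^k=x^k$.
\State With $z^{k,i}:=x^k+\sigma\alpha^i(y^k-x^k)$, let $i_k$ be the least $i\in\N$ such that
\begin{equation}\label{eq:armijo}
\ip{F(z^{k,i})}{x^k-y^k}\ge\rho\ip{F(x^k)}{x^k-y^k},
\end{equation}
and put $z^k:=z^{k,i_k}$.
\State Pick $x^{k+1}\in\PJ^{\gamma_k}_\CC(x^k,x^k-d^k)$, where
\begin{equation}\label{eq:d}
d^k:=\lambda_kF(z^k),\qquad\lambda_k:=\frac{\ip{F(z^k)}{x^k-z^k}}{\|F(z^k)\|^2}.
\end{equation}
\State Increase $k$ by one and return to Step 2.
\end{algorithmic}
\end{algorithm}

The trial points $z^{k,i}$ lie on the segment $[x^k,y^k]\subset\CC$. Set $r_k:=\|x^k-y^k\|$ and $c:=1/(\kappa\bar\beta)$. Lemma~\ref{le:proj}(ii) gives
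\begin{equation}\label{eq:res}
\ip{F(x^k)}{x^k-y^k}\ge c\,r_k^2,\qquad c\,r_k\le\|F(x^k)\|.
\end{equation}
The next estimate will be used twice: it shows that the method is well defined, and it measures the progress of an iteration.

\begin{proposition}\label{pr:ls}
Suppose that $r_k>0$. If $m\in\N$ satisfies
\begin{equation}\label{eq:m}
\|F(z^{k,m})-F(x^k)\|\le(1-\rho)c\,r_k,
\end{equation}
then $i_k\le m$ and
\begin{equation}\label{eq:sep}
\ip{F(z^k)}{x^k-z^k}\ge\sigma\alpha^m\rho c\,r_k^2>0.
\end{equation}
Such an $m$ exists. In particular, Steps 3 and 4 are well defined and $\lambda_k>0$.
\end{proposition}

\begin{proof}
By \eqref{eq:m} and \eqref{eq:res},
\[
\ip{F(x^k)-F(z^{k,m})}{x^k-y^k}\le(1-\rho)c\,r_k^2\le(1-\rho)\ip{F(x^k)}{x^k-y^k},
\]
which is \eqref{eq:armijo} for $i=m$. Thus $i_k\le m$. Since $x^k-z^k=\sigma\alpha^{i_k}(x^k-y^k)$, inequality \eqref{eq:sep} follows from \eqref{eq:armijo} for $i=i_k$ and \eqref{eq:res}. Finally, \eqref{eq:m} holds for large $m$ because $F$ is continuous on $\CC$.
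\end{proof}

\subsection{Convergence analysis}

Since $2-\sqrt3<0.27<1-1/\sqrt2$, the following result contains \cite[Theorem~14]{DFU}.

\begin{theorem}\label{th:ls}
Let $F$ be continuous on $\CC$ and pseudo-monotone on $\CC$ with respect to $\CC^*$, and let $\bar\gamma<1-1/\sqrt2$. Then Algorithm~\ref{alg:ls} either stops at a point $x^k\in\CC^*$ or generates an infinite sequence that converges to a point of $\CC^*$.
\end{theorem}

\begin{proof}
If the method stops, then $y^k=x^k$, and \eqref{eq:def} says that $x^k\in\CC^*$. Suppose that it does not stop, so that all $r_k$ are positive. For $p\in\CC^*$, \eqref{eq:pm} and \eqref{eq:d} give $\ip{d^k}{x^k-p}\ge\ip{d^k}{x^k-z^k}=\|d^k\|^2$. Hence, by Lemma~\ref{le:proj}(iii),
\begin{equation}\label{eq:fejer}
\|x^{k+1}-p\|^2\le\|x^k-p\|^2-(2-\kappa^2)\|d^k\|^2.
\end{equation}
As $\kappa^2<2$, Lemma~\ref{le:conv} applies with $\epsilon_k=0$. So $(x^k)$ is bounded, $d^k\to0$, and it remains only to show that $\liminf_k r_k=0$.

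If this fails, there is $r>0$ with $r_k\ge r$ for all $k$. By \eqref{eq:res}, $(y^k)$ is bounded as well, so all the segments $[x^k,y^k]$ lie in one compact set $K\subset\CC$. On $K$, the operator $F$ is uniformly continuous and its norm is at most some $M>0$. Since $\|z^{k,m}-x^k\|\le\alpha^m\operatorname{diam}K$ and $r_k\ge r$, a single $m$ satisfies \eqref{eq:m} for all $k$. Then \eqref{eq:sep} gives
\[
\|d^k\|=\frac{\ip{F(z^k)}{x^k-z^k}}{\|F(z^k)\|}\ge\frac{\sigma\alpha^m\rho c\,r^2}{M},\qquad\forall k\in\N,
\]
which contradicts $d^k\to0$.
\end{proof}

\begin{remark}
The statement of \cite[Theorem~14]{DFU} names the first algorithm, but its position and its proof show that the line search method is meant. Continuity of $F$ is not written in that statement, but it is used in the proof and cannot be dropped. Indeed, let $\CC=[0,1]$, $F(1)=1$ and $F=\rho/2$ elsewhere. Then \eqref{eq:pm} holds with $\CC^*=\{0\}$, and the line search from $x^1=1$ never ends.
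\end{remark}

\section{Examples}\label{sec:ex}

The examples in this section are not needed for the proofs. They show what happens beyond our parameter ranges. For numerical experiments with the two methods, see \cite{DFU}.

\begin{example}
The condition $\alpha<1/L$ in Theorem~\ref{th:const} cannot be relaxed to $\alpha\le1/L$. For $\CC=\R$, $F(x)=Lx$, $\gamma_k=0$ and $\alpha=1/L$, we get $y^k=0$ and $x^{k+1}=x^k$ from any starting point, whereas $\CC^*=\{0\}$.
\end{example}

\begin{example}
For a tolerance above $1-1/\sqrt2$, Algorithm~\ref{alg:ls} can move away from a solution. Let $\CC=\{x\in\R^2:x_2\ge0\}$ and $F(x)=(x_2,-x_1)$. This operator is monotone, so \eqref{eq:pm} holds, and $0\in\CC^*$. Take $1-1/\sqrt2<\gamma_1<1$, put $\mu:=1/(1-\gamma_1)$, and choose $\beta_1$ so small that $\tau:=\sigma\alpha\beta_1$ satisfies $\tau^2<\mu^2-2$.

From $x^1=(1,0)$ we may take $y^1=(1,\beta_1)$. Then $i_1=1$, $z^1=(1,\tau)$, $\lambda_1=\tau/(1+\tau^2)$ and $v:=x^1-d^1=(1,\tau)/(1+\tau^2)$. The point $w:=(1,\mu\tau)/(1+\tau^2)$ is an admissible choice of $x^2$, because for all $q\in\CC$,
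\[
\ip{v-w}{q-w}=(\mu-1)\lambda_1(\mu\lambda_1-q_2)\le\gamma_1\mu^2\lambda_1^2\le\gamma_1\|x^1-w\|^2.
\]
However, $\|w\|^2=(1+\mu^2\tau^2)/(1+\tau^2)^2>1=\|x^1\|^2$.
\end{example}

\section{Conclusions}\label{sec:concl}

Both convergence theorems of \cite{DFU} follow from the three-point form of the inexact projection and one convergence criterion, together with a single estimate for the line search. Under the summability condition of Algorithm~\ref{alg:const}, inexactness forces no reduction of the classical step size. For Algorithm~\ref{alg:ls}, the value $1-1/\sqrt2$ is the exact threshold up to which the distances to the solutions are guaranteed not to increase. We have not determined whether that method still converges for larger tolerances.

\end{document}
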